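# A Loss for Neural Graph Clustering Whose Local Minima Recover Well-Separated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for clustering are trained by local search, yet the guarantees for their objectives concern global optima. Is there an objective whose every local minimum finds the clusters? We show that the objective of Deep Modularity Networks (DMoN) lacks this property even on disjoint cliques, and that other symmetric convex penalties on cluster sizes leave traps too.

We then prove the property for a smooth loss that combines a log-determinant with a sparsity penalty. We assume that the clusters are well separated, that a linear probe on the last hidden layer could approximate them, and that the hyperparameters lie in a stated range. Every second-order stationary point then recovers the number of clusters, and recovers the clusters up to a small error. The theorem is deterministic and allows unequal sizes, heterophily, and any architecture with a linear last layer.

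On graphs with sufficiently sparse cuts and on sufficiently separated degree-corrected block models, one skip connection guarantees the probe condition with high probability, whatever the other weights are. Perturbed gradient descent on the last layer succeeds in polynomial time. The required separation is polynomial in the number of outputs and the inverse weight of the smallest cluster. We do not obtain sharp thresholds.

## 1 Introduction

End-to-end graph clustering replaces an embedding step followed by k-means with a single differentiable loss. DMoN (Tsitsulin et al., 2023) is a prominent example. It trains a GNN on soft modularity and adds a *collapse regularizer* to keep the optimizer away from degenerate solutions.

That work sets two goals for the regularizer: it should remove bad local minima, and it should not distort the correct answer. Its theorems reach each goal in part. The first shows that the one-cluster solution scores worse than any solution of positive modularity. The second shows that the global optimum over hard partitions is consistent on a block model with a known number of equal clusters. Neither says where training ends.

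We ask for both goals in full. Every point at which local search can stop should be correct, even if the clusters are unequal and their number is unknown. Our contributions are:

- **An obstruction.** DMoN has wrong strict local minima on eight disjoint cliques. On a graph with three components, every differentiable, symmetric, convex size penalty that keeps the true partition stable also keeps a wrong one stable (Proposition 1).
- **A landscape theorem.** Under a separation condition and a linear-probe condition, every approximate second-order stationary point of our loss recovers the clusters and their number, up to an explicit error (Theorem 2). Training the last layer finds such a point in polynomial time (Theorem 3).
- **Guarantees for graph models.** We verify the conditions for graphs with very sparse cuts and for full-rank degree-corrected block models of large degree. When the features admit a good probe, we also cover block models of arbitrarily small constant degree (Section 5).

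## 2 Related Work

Table 1 compares the closest guarantees.

| work | points covered | clusters | variables |
|---|---|---|---|
| Tsitsulin et al. (2023) | global minima | $k$ equal, assortative | hard partitions |
| McRae et al. (2024) | second-order points | two equal, assortative | free unit vectors |
| Luo and Mixon (2025) | local minima of the expected loss | $k$ equal | couplings and centers |
| Voss et al. (2016) | local maxima, one cluster each | $k$, unequal | directions in a spectral embedding |
| this work | second-order points | unknown $k$, unequal, possibly heterophilous | any network with a good linear probe |

*Table 1: Scope of guarantees for clustering objectives.*

**Landscapes of clustering objectives.** Bad local optima occur for k-means (Qian et al., 2020) and Gaussian mixture likelihoods (Jin et al., 2016), even with well-separated clusters. Modularity has an overlap gap property on block models (Bhamidi et al., 2026). Recent guarantees for general block models start from a spectral initialization (Liu et al., 2026).

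For two communities, low-rank relaxations have benign landscapes (Bandeira et al., 2016). McRae et al. (2024) prove this down to the exact recovery threshold, so their result is sharper than ours in that model. For more clusters, known cluster weights help (Luo and Mixon, 2025; Mena, 2026), and Xu et al. (2025) take a benign landscape as an assumption. Voss et al. (2016) use contrast functions to round a precomputed spectral embedding without spurious maxima. We obtain the embedding, the rounding and the number of clusters from one loss.

**Determinant objectives.** The ingredients of our loss are known. The log-determinant is the coding rate of Ma et al. (2007). Yu et al. (2023) combine it with sparsity, and Han et al. (2022) use rate reduction on graphs. Wang et al. (2024) analyze its landscape when the partition is given. Kong (2021) clusters by maximizing a determinant, and Bhatia et al. (2024) add a log-determinant to modularity. Our contribution is the landscape analysis when the partition is hidden.

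**Deep networks.** HaoChen et al. (2021) show that minimizers of a spectral loss admit good linear probes, which are then fitted with labels. Shamir (2018) uses a skip connection to control the local minima of an otherwise arbitrary network. We borrow that device.

## 3 Preliminaries

A graph on $n$ nodes has adjacency matrix $A$, degrees $d_i=\sum_jA_{ij}$, degree matrix $D$, and volume $2m=\sum_i d_i$. Loops are allowed.

Nodes carry positive weights $w_i$ that sum to one, by default $w_i=d_i/2m$. On $\mathbb R^n$ we use the inner product $\langle f,g\rangle=\sum_iw_if_ig_i$ and its norm $\|\cdot\|$. Adjoints and orthogonal projections $\Pi$ refer to this inner product. For an $n\times K$ matrix $\Delta$ with columns $\Delta_r$, we put $\|\Delta\|^2=\sum_r\|\Delta_r\|^2$. The Euclidean norm on $\mathbb R^K$ is $|\cdot|$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 3.1 Clusters and Soft Modularity

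The target partition $V_1,\dots,V_k$ has weights $\pi_a=\sum_{i\in V_a}w_i\ge\pi_{\min}$. Let $\mathcal B$ be the space of vectors that are constant on each cluster. The projection $\bar f=\Pi_{\mathcal B}f$ replaces $f$ by its cluster means.

For a row-stochastic $n\times k$ matrix $C$, size-regularized modularity is

$$
\mathcal L_\Omega(C)=-\frac1{2m}\operatorname{Tr}\Big(C^\top\Big(A-\frac{dd^\top}{2m}\Big)C\Big)+\Omega(p),\qquad p=\frac{C^\top\mathbf 1}{n}. \tag{1}
$$

DMoN is the case $\Omega(p)=\sqrt k\,|p|-1$.

### 3.2 Networks and Stationary Points

We consider any network with output $Z=HW\in\mathbb R^{n\times K}$, where $H$ is the last hidden layer and $W$ is a trainable matrix. The way $H$ is computed is unrestricted. Let $\mathcal H$ be the column span of $H$, so the columns $z_1,\dots,z_K$ of $Z$ lie in $\mathcal H$.

For a smooth loss $\mathcal L$, call $Z$ **$\nu$-stationary** if every $\Delta$ with columns in $\mathcal H$ satisfies

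$$
|\mathrm D\mathcal L(Z)[\Delta]|\le\nu\|\Delta\|,\qquad \mathrm D^2\mathcal L(Z)[\Delta,\Delta]\ge-\nu\|\Delta\|^2 .
$$

Each such $\Delta$ is realized by changing $W$ alone. Hence every local minimum, and every second-order stationary point, of the loss as a function of all network weights has a $0$-stationary output.

## 4 Method

We first define the loss. We then show why size penalties do not suffice, and finally prove the main theorem.

### 4.1 The Sparse Volume Loss

Let $T$ be a linear map on $\mathbb R^n$, typically a multiple of the random-walk matrix $D^{-1}A$. For $0<\tau<1$, define

$$
\mathcal L(Z)=\underbrace{-\tfrac12\log\det\big(I_K+(TZ)^*(TZ)\big)}_{\text{volume}}+\underbrace{\sum_{i,r}w_i\,\psi(Z_{ir})}_{\text{sparsity}},\qquad \psi(t)=\sqrt{t^2+\tau^4}+\frac\tau2t^2 . \tag{2}
$$

The first term rewards outputs that stay linearly independent after propagation. The second selects a sparse basis of their span. For one-step propagation, the loss and its gradient cost $O(mK+nK^2+K^3)$ operations. Node $i$ is assigned to $\arg\max_r|Z_{ir}|$.

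We say that $Z$ **recovers the clusters with error $e$** if both of the following hold:

- Exactly $k$ columns satisfy $\sum_iw_i|Z_{ir}|\ge1/2$.
- These columns can be numbered $r(1),\dots,r(k)$ so that, outside a set of nodes of weight at most $e$, each $i\in V_a$ has $r(a)$ as the unique maximizer of $|Z_{ir}|$.

### 4.2 Limits of Collapse Regularization

Call a hard partition *stable* for (1) if, at every node, the partial derivative for its own cluster is strictly the smallest. A stable partition is a strict local minimum over all soft assignments.

**Proposition 1.**

*(a) Let $k\ge8$ be even. On a disjoint union of $k$ equal cliques, the partition that merges the cliques in pairs is stable for DMoN.*

*(b) Consider a regular graph with three components of sizes $n/2,n/4,n/4$. Suppose the large component has a bisection in which every node has more than half of its neighbors on its own side. Let $\Omega$ be differentiable, symmetric and convex. If the partition into components is stable, so is the partition that bisects the large component and merges the small ones.*

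*Proof.* Let $x_{ir}$ be the fraction of the neighbors of $i$ that lie in cluster $r$. On a regular graph,

$$n\,\partial\mathcal L_\Omega/\partial C_{ir}=-2(x_{ir}-p_r)+\partial_r\Omega(p).$$

In (a), this equals $-2+4/k+\sqrt2<0$ for the node's own cluster. It equals $0$ for an empty cluster and is positive for the others.

In (b), both partitions have $p=(\frac12,\frac14,\frac14)$. Symmetry gives $\partial_2\Omega=\partial_3\Omega$, and symmetry with convexity gives $\partial_1\Omega\ge\partial_2\Omega$. Nodes of cluster 1 have the same derivatives in both partitions. In the wrong partition, a node of cluster 2 has $x_{i2}>1/2>x_{i3}$ and $x_{i1}=0$. Its derivative for cluster 2 is therefore smaller than the one for cluster 3. It is also smaller than $1+\partial_1\Omega$, the one for cluster 1. Cluster 3 is symmetric. ∎

The bisection in (b) can be arbitrarily faint. The proof also applies to weighted graphs, so take four equal groups of nodes. Use weight $(1+\alpha)/2$ inside each of the first two, $(1-\alpha)/2$ between them, and $1$ inside each of the last two. The nonzero eigenvalues of the random walk are $1,1,1,\alpha$, and the trap exists for every $\alpha\in(0,1)$.

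### 4.3 Theoretical Guarantees

We use two conditions, with parameters $\gamma,\varepsilon\ge0$.

**(A1) Separation.** Every $f\in\mathcal H$ satisfies $\|Tf\|\ge\tau^{-3}\|\bar f\|-\gamma\|f\|$. If moreover $\bar f=0$, then $\|Tf\|\le\gamma\|f\|$.

**(A2) Linear probe.** Every $f\in\mathcal B$ is within distance $\varepsilon\|f\|$ of $\mathcal H$.

Condition (A1) says that propagation amplifies cluster means and suppresses variation within clusters. It ignores the signs of eigenvalues. It holds whenever some linear map $\bar T$ satisfies

$$
\bar Tf=\bar T\bar f,\qquad \|\bar Tf\|\ge\tau^{-3}\|\bar f\|,\qquad \|(T-\bar T)f\|\le\gamma\|f\|\qquad(f\in\mathcal H). \tag{3}
$$

Condition (A2) says that least squares *with labels* could fit the cluster indicators from the hidden layer. Our main theorem shows that local search then needs no labels.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K>k$ and $0<\tau\le c\min(\pi_{\min},1/K)$. Assume (A1) and (A2), and let $Z$ be $\nu$-stationary for the loss (2). If $\delta:=\gamma+\varepsilon+\nu\le\tau^5$, then $Z$ recovers the clusters with error $O(K\delta^2/\tau^4)$.*

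The proof first shows that $Z$ is almost constant on clusters. It then finds a direction of negative curvature for each of three failures: a missed cluster, two clusters in one output, and one cluster in two outputs.

*Proof.* Put $\kappa=\tau/\min(\pi_{\min},1/K)\le c$. Then $\tau$, $K\tau$ and each $\tau/\pi_a$ are at most $\kappa$. We use these properties of $\psi$:

$$
\tau\le\psi''\le2\tau^{-2},\qquad \psi''(t)\le9\tau\ \text{ for }|t|\ge\tau/2,\qquad t\psi'(t)\ge|t|-\tau^2+\tau t^2 .
$$

**Derivatives.** Define

$$
Y=TZ,\qquad G=I+Y^*Y,\qquad R=(I+YY^*)^{-1}=I-YG^{-1}Y^*,\qquad \Phi=G^{-1}Y^*T .
$$

The map $\Phi$ sends $\mathbb R^n$ to $\mathbb R^K$ and satisfies

$$
|\Phi f|\le\|Tf\|,\qquad \Phi Z=I-G^{-1},\qquad T(f-Z\Phi f)=RTf. \tag{4}
$$

In direction $\Delta$, the volume term has first derivative $-\operatorname{Tr}(\Phi\Delta)$. Its second derivative is $\operatorname{Tr}((\Phi\Delta)^2)-\operatorname{Tr}(G^{-1}(T\Delta)^*R\,T\Delta)$. Stationarity therefore gives, for $f\in\mathcal H$ and $\Delta$ with columns in $\mathcal H$,

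$$
\big|\langle\psi'(z_r),f\rangle-(\Phi f)_r\big|\le\nu\|f\|, \tag{5}
$$

$$
0\le\operatorname{Tr}\big(G^{-1}(T\Delta)^*R\,T\Delta\big)\le\operatorname{Tr}\big((\Phi\Delta)^2\big)+q(\Delta). \tag{6}
$$

Here $q(\Delta)=\sum_{i,r}w_i(\psi''(Z_{ir})+\nu)\Delta_{ir}^2$.

Since $R=R^2+RYY^*R$ and $Y^*R=G^{-1}Y^*$, we have $\langle Tf,RTf\rangle=\|RTf\|^2+|\Phi f|^2$. For $\Delta=fy^\top$, inequality (6) thus reads

$$
(y^\top G^{-1}y)\big(\|RTf\|^2+|\Phi f|^2\big)\le(y\cdot\Phi f)^2+q(fy^\top). \tag{7}
$$

**Lifting cluster vectors.** By (A2), the self-adjoint map $B=\Pi_{\mathcal B}\Pi_{\mathcal H}$ on $\mathcal B$ has eigenvalues in $[1-\varepsilon^2,1]$. For $f\in\mathcal B$, put $g=B^{-1}f$ and $f^\sharp=\Pi_{\mathcal H}g$. Then $f^\sharp-f=(I-\Pi_{\mathcal B})(\Pi_{\mathcal H}g-g)$, so

$$
f^\sharp\in\mathcal H,\qquad \overline{f^\sharp}=f,\qquad\|f^\sharp-f\|\le2\varepsilon\|f\| .
$$

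Let $u_a=(\mathbf 1_{V_a}/\pi_a)^\sharp$. Then $\|u_a\|\le2\pi_a^{-1/2}\le2\tau^{-1/2}$.

Write $\bar Z_{ar}$ for the mean of $z_r$ on $V_a$. Define $M_a,\Psi_a\in\mathbb R^K$ by

$$M_{ar}=\langle \mathbf 1_{V_a},z_r\rangle=\pi_a\bar Z_{ar},\qquad\Psi_a=\Phi u_a .$$

**Step 1: the outputs are almost constant on clusters.** Let $z=z_r$. By (4) and (5), $\langle\psi'(z),z\rangle\le1+\nu\|z\|$. Using $\nu\|z\|\le\tau\|z\|^2/2+\nu^2/(2\tau)$ and the lower bound on $t\psi'(t)$, we get

$$
\sum_iw_i|Z_{ir}|\le2,\qquad\|z\|\le2\tau^{-1/2}. \tag{8}
$$

Put $h=\psi'(z)-\psi'(\bar z)$ and $E=\langle h,z-\bar z\rangle$. The bounds on $\psi''$ give $\|z-\bar z\|^2\le E/\tau$ and $\|h\|^2\le2E/\tau^2$.

The vector $f=z-\bar z^\sharp$ lies in $\mathcal H$ and has zero cluster means, so it is orthogonal to $\psi'(\bar z)$. By (4), (5) and (A1), $\langle h,f\rangle\le(\gamma+\nu)\|f\|$. Also $\|\bar z^\sharp-\bar z\|\le4\delta\tau^{-1/2}$. Therefore

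$$
E=\langle h,f\rangle+\langle h,\bar z^\sharp-\bar z\rangle\le\delta\big(\sqrt{E/\tau}+4\delta\tau^{-1/2}\big)+4\delta\tau^{-3/2}\sqrt{2E}.
$$

It follows that $E=O(\delta^2\tau^{-3})$, and hence

$$
\|z_r-\bar z_r\|^2=O(\delta^2\tau^{-4})=O(\tau^6),\qquad\|\psi'(z_r)-\psi'(\bar z_r)\|=O(\tau^{5/2}). \tag{9}
$$

**Step 2: active entries.** Call $(a,r)$ *active* if $|\bar Z_{ar}|\ge\tau$, and then let $s_{ar}$ be the sign of $\bar Z_{ar}$.

Since $\langle\psi'(\bar z_r),u_a\rangle=\psi'(\bar Z_{ar})$, (5) and (9) give $\Psi_{ar}=\psi'(\bar Z_{ar})+O(\tau^2)$. By (8), $\tau|\bar Z_{ar}|\le2\kappa$. Thus

$$
|\Psi_{ar}|\le1+O(\kappa)\ \text{ always},\qquad\Psi_{ar}=s_{ar}+O(\kappa)\ \text{ if }(a,r)\text{ is active}. \tag{10}
$$

The penalty has little curvature along active entries. Precisely, if $y$ is supported on the active entries of row $a$, then

$$
q(u_ay^\top)=O(\kappa)|y|^2. \tag{11}
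$$

To prove this, fix an active $(a,r)$. We bound $\langle\psi''(z_r)+\nu,u_a^2\rangle$ using $u_a^2\le2\cdot\mathbf 1_{V_a}/\pi_a^2+2(u_a-\bar u_a)^2$.

- Nodes of $V_a$ with $|Z_{ir}|\ge\tau/2$ contribute at most $18\tau/\pi_a$.
- The other nodes of $V_a$ have weight $O(\tau^4)$, by (9) and Chebyshev's inequality. They contribute $O(\tau^2/\pi_a^2)$.
- The term $(u_a-\bar u_a)^2$ contributes $O(\tau^{-2}\varepsilon^2/\pi_a)$, and $\nu$ contributes $O(\nu/\pi_a)$.

Each contribution is $O(\kappa)$, which proves (11).

**Step 3: no cluster is missed.** As $K>k$, some unit vector $y$ is orthogonal to every $M_a$. Then $Zy$ has zero cluster means. By (A1) and (8), $y^\top Gy\le1+4\gamma^2K/\tau\le2$, so $y^\top G^{-1}y\ge1/2$. Apply (7) with this $y$ and $f=u_b$:

$$
\tfrac12\|RTu_b\|^2\le|\Psi_b|^2+3\tau^{-2}\|u_b\|^2=O(\tau^{-3}).
$$

Let $g=u_b-Z\Psi_b\in\mathcal H$. By (4), $\|Tg\|=O(\tau^{-3/2})$. By (8) and (10), $\|g\|=O(K\tau^{-1/2})=O(\tau^{-3/2})$. Condition (A1) now gives $\|\bar g\|=O(\tau^{3/2})$. Since $\langle\mathbf 1_{V_a},g\rangle=1_{a=b}-M_a\cdot\Psi_b$, we obtain $M_a\cdot\Psi_b=1_{a=b}+O(\kappa)$.

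Let $M'_a$ be $M_a$ with its inactive entries set to zero. The removed entries have total absolute value at most $K\tau\le\kappa$. Hence

$$
M'_a\cdot\Psi_b=1_{a=b}+O(\kappa),\qquad\sum_r|M'_{ar}|=1+O(\kappa). \tag{12}
$$

The second statement follows from the first with $b=a$, by (10). In particular, every row has an active entry.

**Step 4: no output merges two clusters.** Suppose $(a,r)$ and $(b,r)$ are active, with $a\ne b$. We move cluster $a$ toward output $r$ and cluster $b$ away from it:

$$
y_a=s_{ar}e_r-M'_a,\qquad y_b=M'_b-s_{br}e_r,\qquad\Delta=u_ay_a^\top+u_by_b^\top .
$$

By (10) and (12), both $y_a\cdot\Psi_a$ and $y_b\cdot\Psi_b$ are $O(\kappa)$, while

$$y_a\cdot\Psi_b=s_{ar}s_{br}+O(\kappa),\qquad y_b\cdot\Psi_a=-s_{ar}s_{br}+O(\kappa).$$

Consequently

$$
\operatorname{Tr}\big((\Phi\Delta)^2\big)=(y_a\cdot\Psi_a)^2+(y_b\cdot\Psi_b)^2+2(y_a\cdot\Psi_b)(y_b\cdot\Psi_a)=-2+O(\kappa).
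$$

By (11) and (12), $q(\Delta)\le2q(u_ay_a^\top)+2q(u_by_b^\top)=O(\kappa)$. This contradicts (6) when $c$ is small. So each column has at most one active entry.

**Step 5: no cluster is split.** Suppose $(a,r)$ and $(a,t)$ are active, with $r\ne t$. Put $y=s_{ar}e_r-s_{at}e_t$. Then $y\cdot\Psi_a=O(\kappa)$ and $M_a\cdot y=O(1)$. For $b\ne a$, Step 4 gives $|M_b\cdot y|\le2\pi_b\tau$, and (10) gives $\Psi_b\cdot y=O(1)$.

Write

$$Zy=\big(\overline{Zy}\big)^\sharp+f=\sum_b(M_b\cdot y)u_b+f .$$

Here $f\in\mathcal H$, $\bar f=0$ and $\|f\|=O(\tau^{-1/2})$, so $|\Phi f|\le\gamma\|f\|=O(\kappa)$. By (4),

$$
y^\top G^{-1}y=|y|^2-y\cdot\Phi Zy=2-\sum_b(M_b\cdot y)(\Psi_b\cdot y)+O(\kappa)=2+O(\kappa).
$$

Apply (7) to this $y$ and the vector $u_a$. Since $|\Psi_a|^2\ge2-O(\kappa)$, the left side is at least $4-O(\kappa)$. The right side is $O(\kappa)$ by (11). This is again a contradiction.

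**Conclusion.** Each row $a$ has exactly one active entry $r(a)$, and these entries lie in distinct columns. By (12), $|\bar Z_{a,r(a)}|\ge|M_{a,r(a)}|\ge3/4$. All other cluster means have absolute value below $\tau\le1/4$.

So $\sum_iw_i|Z_{ir}|\ge3/4$ for the columns $r(a)$. For every other column, this sum is at most $\tau+\|z_r-\bar z_r\|<1/2$.

Finally, a misassigned node $i\in V_a$ has $|Z_{ir}-\bar Z_{ar}|\ge1/4$ for some $r$. By (9), such nodes have weight at most $16\sum_r\|z_r-\bar z_r\|^2=O(K\delta^2/\tau^4)$. ∎

Because Theorem 2 allows approximate stationarity, it also bounds the training time.

**Theorem 3.** *Fix $\mathcal H$, and let $K,\tau,\gamma,\varepsilon$ and $\nu>0$ satisfy the hypotheses of Theorem 2. Write the last layer in an orthonormal basis of $\mathcal H$. From any start $Z_0$, with probability at least $1-\xi$, perturbed gradient descent returns an output that recovers the clusters with error $O(K\delta^2/\tau^4)$. The number of steps is polynomial in $n$, $K$, $\|T\|$, $\|Z_0\|$, $1/\min_iw_i$, $1/\tau$, $1/\nu$ and $\log(1/\xi)$.*

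*Proof.* We use the following theorem of Jin et al. (2017). Let a function on $\mathbb R^N$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and let its initial value exceed its infimum by at most $\Gamma$. For $\eta\le L_1^2/L_2$, perturbed gradient descent finds, with probability $1-\xi$, a point with gradient norm at most $\eta$ and Hessian at least $-\sqrt{L_2\eta}\,I$. It takes $O(L_1\Gamma\eta^{-2}\log^4(NL_1\Gamma/\eta^2\xi))$ steps. It remains to bound $L_1$, $L_2$ and $\Gamma$.

Along $Z+t\Delta$, the volume term changes by $-\frac12\operatorname{Tr}\log(I+tE_1+t^2E_2)$. Since $\|YG^{-1/2}\|_{\rm op}\le1$, we have $\|E_1\|_F\le2\|T\Delta\|$. Also $E_2\succeq0$ and $\operatorname{Tr}E_2\le\|T\Delta\|^2$. Together with $|\psi'''|=O(\tau^{-4})$, this gives

$$L_1=O(\|T\|^2+\tau^{-2}),\qquad L_2=O\big(\|T\|^3+\tau^{-4}(\min_iw_i)^{-1/2}\big).$$

Hadamard's inequality gives

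$$\mathcal L(Z)\ge\tfrac12\sum_r\big[\tau\|z_r\|^2-\log(1+\|T\|^2\|z_r\|^2)\big]\ge-\tfrac K2\log(1+\|T\|^2/\tau),$$

while $\mathcal L(Z_0)=O(K+\|Z_0\|^2)$. Choose $\eta=\min(\nu,\nu^2/L_2,L_1^2/L_2)$ and apply Theorem 2. ∎

## 5 Guarantees for Graph Models

We now verify (A1) and (A2). Throughout, $K>k$ and $\tau\le c\min(\pi_{\min},1/K)$. A *stationary output* is a $0$-stationary one, so the results cover every local minimum of the network.

### 5.1 One Skip Connection Suffices

Let $X$ be an $n\times k'$ matrix, where $k'\ge k$, with independent entries $X_{ij}\sim N(0,1/w_i)$. One may take $k'=K$. A network has a **propagation skip** if its last hidden layer includes the columns of $T^\ell X$, where $\ell\ge C_0\log n$ for a large absolute constant $C_0$. These columns are computed once and are not trained.

**Lemma 4.** *Suppose $T$ is self-adjoint and satisfies (A1) on all of $\mathbb R^n$ with $\gamma\le1$. With probability $1-O(1/n)$ over $X$, every network with the propagation skip satisfies (A2) with $\varepsilon=\gamma$, for all values of its weights.*

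*Proof.* We may assume $\tau^{-3}\ge3$. By the Courant–Fischer theorem, $k$ eigenvalues of $T$ have modulus at least $\tau^{-3}-\gamma\ge2$, and the rest have modulus at most $\gamma$. Let $\mathcal U$ be the span of the leading $k$ eigenvectors.

Each $u\in\mathcal U$ equals $Tv$ with $\|v\|\le\|u\|/2$. For $f\perp\mathcal B$, this gives $|\langle u,f\rangle|=|\langle v,Tf\rangle|\le\gamma\|u\|\|f\|/2$. The two spaces have equal dimension, so $\|\Pi_{\mathcal U}-\Pi_{\mathcal B}\|\le\gamma/2$.

Keep the first $k$ columns of $X$. Their coordinates in $\mathcal U$ form a standard Gaussian $k\times k$ matrix. With probability $1-O(1/n)$, its least singular value is at least $n^{-2}$ and the columns have total norm at most $n^2$. The tangent of the largest angle between their span and $\mathcal U$ is then at most $n^4$. Each application of $T$ multiplies this tangent by at most $\gamma/2\le1/2$. After $\ell$ steps it is at most $\gamma/2$, and the triangle inequality finishes the proof. ∎

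### 5.2 Graphs with Sparse Cuts

Our first application has no random graph model. It uses the notion of a well-clustered graph from Peng et al. (2015).

**Corollary 5.** *Let every cluster have conductance at most $\phi$, where $\phi>0$. Let $\lambda$ be the $(k+1)$-th smallest eigenvalue of $L=I-D^{-1}A$. Suppose $\phi/\lambda\le c'\tau^{16}$ for a small absolute constant $c'$, and take*

$$T=\tau^{-3}(I-L/2)^t,\qquad t=\lceil\lambda^{-1}\log(\lambda/\phi)\rceil .$$

*With probability $1-O(1/n)$ over $X$, every stationary output of every network with the propagation skip recovers the clusters with error $O(K\tau^{-10}\phi/\lambda)$.*

*Proof.* For $f\in\mathcal B$, only edges between clusters contribute to $\langle f,Lf\rangle$. Using $(f_i-f_j)^2\le2f_i^2+2f_j^2$, we get $\langle f,Lf\rangle\le2\phi\|f\|^2$. So the $k$ smallest eigenvalues of $L$ are at most $2\phi$, and their eigenspace $\mathcal U$ satisfies $\|\Pi_{\mathcal U}-\Pi_{\mathcal B}\|\le\sqrt{2\phi/\lambda}$. Moreover,

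$$\|(I-L/2)^t-\Pi_{\mathcal U}\|\le\max(t\phi,e^{-t\lambda/2})=O(\sqrt{\phi/\lambda}).$$

Thus (3) holds on $\mathbb R^n$ with $\bar T=\tau^{-3}\Pi_{\mathcal B}$ and $\gamma=O(\tau^{-3}\sqrt{\phi/\lambda})$. Apply Lemma 4 and Theorem 2. ∎

### 5.3 Degree-Corrected Block Models

Node $i$ now has a label $a_i$ and a degree parameter $\theta_i>0$. Edges are independent with probabilities $\mathcal A_{ij}=\theta_i\theta_jP_{a_ia_j}$, where $P$ is symmetric and nonsingular. We do not assume that $P$ is assortative.

Let $\mathcal D$ be the diagonal matrix of expected degrees, with least entry $d_{\min}$. Put $\mathcal N=\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}$. This matrix has norm one and range $\mathcal D^{1/2}\mathcal B$. Let $\sigma>0$ be a known lower bound on its $k$-th singular value. Matrix norms in this subsection are the usual unweighted ones.

**Corollary 6.** *Suppose every cluster holds at least a fraction $2\pi_{\min}$ of the expected volume, and $d_{\min}\ge C_1\tau^{-16}\sigma^{-2}\log n$ for a large absolute constant $C_1$. Take $T=2\tau^{-3}\sigma^{-1}D^{-1}A$. With probability $1-O(1/n)$, every stationary output of every network with the propagation skip recovers the clusters with error*

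$$O\Big(\frac{K\log n}{\tau^{10}\sigma^2d_{\min}}\Big).$$

*Proof.* Put $\zeta=\sqrt{\log n/d_{\min}}$ and $J=(D\mathcal D^{-1})^{1/2}$. When $\zeta$ is below an absolute constant, two bounds hold with probability $1-O(1/n)$. Chernoff's inequality gives $\|J-I\|=O(\zeta)$, and Oliveira (2009) gives $\|D^{-1/2}AD^{-1/2}-\mathcal N\|=O(\zeta)$. In particular, every $\pi_a\ge\pi_{\min}$.

The isometry $f\mapsto D^{1/2}f/\sqrt{2m}$ turns $D^{-1}A$ into $D^{-1/2}AD^{-1/2}$. The symmetric matrix $J\mathcal NJ$ is within $O(\zeta)$ of the latter. It has range $D^{1/2}\mathcal B$, and its $k$-th singular value is at least $\sigma/2$. After rescaling, it satisfies (3) with $\gamma=O(\tau^{-3}\zeta/\sigma)$. Apply Lemma 4 and Theorem 2. ∎

This result allows arbitrary degree heterogeneity above the minimum degree. In dense enough graphs, it allows $k$ to grow as a small power of $n$.

With bounded heterogeneity, any diverging degree suffices after trimming. Suppose $\mathcal A_{ij}\le d/n$ and $d_{\min}\ge d/h$ for known $d$ and $h$. Form $A'$ by deleting the edges at nodes of degree above $2d$. Form $D'$ by clipping the original degrees to $[d/h,d]$, and use weights proportional to $D'$.

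**Corollary 7.** *Fix $k,K,h,\sigma,\pi_{\min},\tau$, and let $d\to\infty$. Suppose each cluster has at least $h\pi_{\min}n$ nodes, and take $T=h\tau^{-3}\sigma^{-1}D'^{-1}A'$. With probability tending to one, every stationary output of every network with the propagation skip recovers the clusters, with a common error bound $O_P(1/d)$.*

*Proof.* Constants in this proof may depend on the fixed parameters. We use a theorem of Le et al. (2017). With probability tending to one, if the edges at any $10n/d$ or fewer nodes are deleted and the remaining degrees are at most $2d$, then the resulting matrix is within $O(\sqrt d)$ of $\mathcal A$. The expected number of nodes of degree above $2d$ is at most $ne^{-d/3}$, so the theorem applies to $A'$.

Put $J=(D'\mathcal D^{-1})^{1/2}$, whose entries lie in $[h^{-1/2},h^{1/2}]$. Then $D'^{-1/2}A'D'^{-1/2}$ is within $O(d^{-1/2})$ of $J^{-1}\mathcal NJ^{-1}$.

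Clipping moves each degree toward its mean, so $\mathbb E(J_{ii}-1)^2=O(1/d)$. The entries of $\mathcal N$ are at most $h/n$. Hence $\mathbb E\|J^{-1}\mathcal NJ^{-1}-J\mathcal NJ\|_F^2=O(1/d)$.

The matrix $J\mathcal NJ$ has range $D'^{1/2}\mathcal B$ and $k$-th singular value at least $\sigma/h$. So (3) holds with $\gamma=O_P(d^{-1/2})$, and we conclude as before. ∎

Tsitsulin et al. (2023) prove weak consistency under the same growth condition on the degree, for a global optimum with a known number of equal clusters. Corollary 7 gives it for every local minimum of (2), with unequal clusters and unknown $k$. We do not prove an analogue of their strong consistency.

### 5.4 Block Models with Features

Finally, we consider graphs that may be too weak to cluster on their own. Use uniform weights and edge probabilities $\mathcal A_{ij}=P_{a_ia_j}/n$, for any fixed symmetric nonsingular $P$. Let $\sigma>0$ be a fixed lower bound on the moduli of the eigenvalues of $P\operatorname{diag}(\pi)$.

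**Corollary 8.** *Fix $k,K,\pi_{\min},\tau$. Let $H$ be an untrained feature matrix with $p=o(\sqrt n)$ columns that is independent of the edges given the labels. Suppose it satisfies (A2) with $\varepsilon\le\tau^5/2$, and take $T=2\tau^{-3}\sigma^{-1}\Pi_{\mathcal H}A$. With probability tending to one, every stationary output recovers the clusters with error $O(K\varepsilon^2/\tau^4)+o(1)$.*

*Proof.* Condition on the labels and $H$, and let $\bar T=2\tau^{-3}\sigma^{-1}\Pi_{\mathcal H}\mathcal A$. We have $\mathcal Af=\mathcal A\bar f\in\mathcal B$ and $\|\mathcal Af\|\ge\sigma\|\bar f\|$. By (A2), projecting a vector of $\mathcal B$ onto $\mathcal H$ retains at least half of its norm. This gives the first two parts of (3).

For unit vectors $f,g$, the variable $\langle f,(A-\mathcal A)g\rangle$ has mean zero and variance at most $2\max_{a,b}P_{ab}/n$. Summing over pairs from an orthonormal basis of $\mathcal H$ gives the third part with $\gamma=O_P(p/\sqrt n)$. Apply Theorem 2. ∎

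Here the graph may lie far below the detectability threshold, and the features may encode many other partitions as cleanly as the target. In that case neither source identifies the clusters alone, while every local minimum of the joint loss does.

## 6 Conclusion

Penalties on cluster sizes cannot tell a correct partition from a wrong one with the same sizes. A loss built from volume and sparsity can. Under the separation and probe conditions, missing, merging or splitting a cluster always leaves a direction of descent or of negative curvature. This gives recovery at every local minimum, for any network with a linear last layer and without knowledge of the number of clusters.

The result has three main limits. The powers of $\tau$ are large and unoptimized, and we have not tested the loss experimentally. The probe condition is assumed or supplied by a skip connection, so we do not show that hidden layers learn it. The running-time bound covers only the last layer. Whether a loss of this generality can reach sharp recovery thresholds remains open.
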